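# Self-Averaging of Graph Convolutional Neural Networks under Bursty Link Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for graph convolutional neural networks (GCNNs) under link losses treat losses that are rare and redrawn independently at every shift. This paper determines what a diffusion-based GCNN computes when links may be down most of the time, in long bursts, and many at once. We construct a deterministic effective shift operator and prove that every filter run over the lossy network agrees with the same filter on this operator. The mean square error is at most a constant times the sum of the squared filter coefficients. For $K$ diffusion steps it is $O(1/K)$, which is optimal. The constant does not depend on the graph, and the effective operator generally differs from the expected shift. The result extends to GCNNs and, with a slower rate, to deep networks that send a nonlinear message in every round.

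## 1. Introduction

A GCNN can be run by the nodes of a physical network, with one round of communication per graph shift. When links fail, each shift takes place on a different random subgraph. A designer then needs to know whether the output is still predictable, and on which graph the architecture should be trained.

The work in [2] studies stability to deterministic perturbations. For graphs drawn independently over time, [3] shows that the mean filter output is the output on the expected graph, and [4] trains the architecture on random graphs. Gao, Isufi and Ribeiro [1] consider $n$ nodes whose links survive independently with probability $p$. They bound the mean square deviation from the nominal output by a multiple of $n(1-p)$ plus $O((1-p)^2)$, and they leave correlated losses open. Real channels fail in bursts [5], and their loss rates need not be small.

Large perturbations are the subject of homogenization. On $\mathbb Z^d$ with space-time ergodic conductances that may vanish, the works in [6–8] prove invariance principles and local limit theorems. Rates for uniformly elliptic media with finite-range dependence are given in [9]. The closest result on finite networks is due to Sau [10], who shows that memoryless pairwise averaging on tori concentrates around its mean. All of these results use Euclidean geometry and translation invariance. Concentration inequalities for matrix products [11] need no geometry, but they require independent factors and become weak when the accumulated variance is large.

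We show that mixing in time suffices, with no assumption on the geometry. To our knowledge, this is the first quantitative homogenization theorem for Markov link failures that is uniform over all graphs. The contributions are the following.

(i) *Self-averaging of graph filters (Section 3).* For every $p>0$, a filter run over bursty links is close to the same filter on an effective shift operator, at the optimal rate [Thm. 1]. The statement is false for the expected shift [Example 2].

(ii) *Self-averaging of graph convolutional neural networks (Section 4).* The same operator describes a GCNN [Thm. 2]. A deep network with monotone nonlinear messages has a deterministic effective layer, and its distance to the effective network tends to zero as the depth grows [Thm. 3].

The proofs adapt several known ideas. Correctors that turn a process into a martingale go back to [12]. Recovering ellipticity by averaging over time appears in [13, 7]. Negative-order norms serve as Lyapunov functions for stochastic gradients and memoryless gossip in [14]. Bounding a corrector by resampling follows [15], and Lemma 3(b) is an analogue of the time regularity in [16]. The main new step is a bound on the corrector that holds in every state of the links and on every graph [Lemma 1].

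Section 2 introduces the model and Section 5 concludes. The proofs are in the appendices.

## 2. Bursty Perturbations on Graph Convolutional Neural Networks

Let $\mathcal G$ be a finite undirected graph with weights $w_e>0$. Its incidence matrix $B$ maps node signals to edge signals by $[Bx]_e=\sqrt{w_e}\,(x_i-x_j)$ for $e=(i,j)$. The Laplacian is $B^\top B$. We normalize so that $\|B\|\le1$, which holds if the weighted degrees are at most $1/2$, and we use the diffusion shift $S=I-B^\top B$. Norms are Euclidean for signals, including signals with several features, and spectral for operators. We write $\|z\|_{L^2}^2=\mathbb E\|z\|^2$.

Let $\Xi_t$ be the diagonal $0/1$ matrix that marks the links available in round $t$. The shift of that round is $S_t=I-B^\top\Xi_tB$. Since $0\preceq S_t\preceq I$,

$$\|S_tz\|^2\le\|z\|^2-\|\Xi_tBz\|^2.\tag{1}$$

As in [1], the filter $H(S)=\sum_{k=0}^Kh_kS^k$ becomes

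$$\tilde H=\sum_{k=0}^Kh_kU_k,\qquad U_k=S_k\cdots S_1,\quad U_0=I.$$

**Definition 1 (Bursty edge sampling).** Fix $p\in(0,1]$, $\tau\ge1$ and an integer $r\ge1$. The BES$(\mathcal G,p,\tau,r)$ model has finitely many independent *sources*. Source $\alpha$ is a finite Markov chain started from a law $\pi_\alpha$ of full support. In each round it is *refreshed*, that is, redrawn from $\pi_\alpha$, with probability $1/\tau$. Otherwise it moves by a kernel $R_\alpha$ that preserves $\pi_\alpha$. The state of each link is a fixed function of the current states of at most $r$ sources, and each link is available with probability at least $p$. The model is *reversible* if every $R_\alpha$ is reversible for $\pi_\alpha$.

One binary source per link with $R_\alpha=I$ gives independent on/off Markov channels, also called dynamical percolation. Taking $\tau=1$ gives the random edge sampling model of [1]. One source per node gives node outages, with $r=2$. A source may affect any number of links, so a single source can produce any joint law of the links within a round. The available subgraph may be disconnected in every round.

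Throughout, input signals are deterministic, $\rho=1-1/\tau$ and $\kappa=p/(1+\tau)$. The joint state of the sources in round $t$ is $\omega_t$, its stationary law is $\pi$, and $\Xi_t=\Xi(\omega_t)$.

**Remark 1.** The choice of a diffusion shift matters. With the adjacency shift on a single memoryless link, $K$ shifts return zero with probability $1-p^K$. The output then does not concentrate on the scale of its mean.

## 3. Self-Averaging of Graph Filters

While a link is down, a signal difference builds up across it. Under bursty losses, the largest differences therefore sit on the links that are least likely to work in the next round. The expected shift ignores this correlation, so we first define an operator that accounts for it.

### 3.1. Effective Shift Operator

For a function $\phi$ of the state, let $\mathcal P\phi(\omega)=\mathbb E[\phi(\omega_1)\mid\omega_0=\omega]$ and $\mathcal P_0\phi=\mathcal P\phi-\mathbb E\phi$. Means and $L^2$ norms of such functions are taken under $\pi$. Let $\mathsf S$ denote multiplication by $I-B^\top\Xi(\omega)B$.

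**Definition 2 (Effective shift operator).** The *corrector* of an edge signal $g$ is the mean-zero node signal $\chi(\omega)$ that solves

$$\chi=\mathcal P\big[\chi-B^\top(f-\mathbb Ef)\big],\qquad f=\Xi\,(g+B\chi).\tag{2}$$

The *effective conductance* $A$ and the *effective shift* $S_\star$ are given by $Ag=\mathbb Ef$ and $S_\star=I-B^\top AB$.

**Lemma 1.** *In a reversible BES model, (2) has a unique solution. The matrix $A$ is symmetric and satisfies*

$$\langle g',Ag\rangle=\mathbb E\langle g',\Xi g\rangle-\sum_{k\ge0}\mathbb E\big\langle B^\top\Xi g',(\mathcal P_0\mathsf S)^k\mathcal P_0B^\top\Xi g\big\rangle,\tag{3}$$

$$\|I-A\|\le\min\big\{\tau(1-p),\sqrt{1-\kappa}\big\}.\tag{4}$$

*Moreover, $\chi(\omega)=B^\top\Gamma(\omega)^\top g$ for matrices with $\|\Gamma(\omega)\|\le\gamma:=12\sqrt r\,\tau^{5/2}$ in every state $\omega$.*

*Proof.* See Appendix A.

By (4), the effective Laplacian $B^\top AB$ is comparable to the nominal one for every $p>0$, and $\|S_\star\|\le1$. The $k$th term of (3) has norm at most $\rho^{k+1}$ and couples only links within $k$ hops, so $A$ is local up to exponentially small tails. If $\tau=1$, then $S_\star=\mathbb ES_t$.

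### 3.2. Bursty Perturbations on Graph Filters

For filter coefficients $h$, define

$$\varepsilon(h)=\min\Big\{\Big(\sum_{k\ge1}h_k^2\Big)^{1/2},\ \sum_{k\ge1}\frac{|h_k|}{\sqrt k}\Big\}.$$

**Theorem 1.** *Consider any graph and any reversible BES$(\mathcal G,p,\tau,r)$ model. For every signal $x$ and every $K\ge1$,*

$$\sum_{k\ge1}\mathbb E\|U_kx-S_\star^kx\|^2\le C\|x\|^2,\tag{5}$$

$$\mathbb E\|U_Kx-S_\star^Kx\|^2\le\frac CK\|x\|^2,\tag{6}$$

*where $C=c\,r^2\tau^{11}p^{-5}$ and $c$ is an absolute constant. Consequently, every filter satisfies*

$$\mathbb E\|\tilde Hx-H(S_\star)x\|^2\le C\,\varepsilon(h)^2\|x\|^2.\tag{7}$$

*Proof.* See Appendix B.

Theorem 1 has no remainder term and no Lipschitz condition on the filter. The constant does not involve the size, degrees or spectral gap of the graph. On a large network, (6) therefore applies long before the diffusion approaches consensus. Longer diffusions are less random, even though they meet more failures. For example, the PageRank filter $h_k=a(1-a)^k$ has $\varepsilon(h)^2\le a$.

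The theorem also controls the distance to the nominal output, which is the quantity studied in [1].

**Corollary 1.** *In the setting of Theorem 1,*

$$\|\tilde Hx-H(S)x\|_{L^2}\le\Big(3\tau(1-p)\sum_{k\ge1}|h_k|+\sqrt C\,\varepsilon(h)\Big)\|x\|.$$

*Proof.* See Appendix C.

For $K$ diffusion steps, the resulting bound on the mean square deviation tends to $9\tau^2(1-p)^2\|x\|^2$ as $K$ grows. No term linear in the loss probability remains.

**Example 1 (The rate is optimal).** Take $\tau=1$ and one link of weight $1/(2K)$, available with probability $p$. Let $x$ be the unit signal orthogonal to the constants. The variance of $U_Kx$ is

$$\Big[\Big(1-\frac pK\Big)^2+\frac{p(1-p)}{K^2}\Big]^K-\Big(1-\frac pK\Big)^{2K}\ge\frac{p(1-p)}{e^2K}.$$

No deterministic approximation can improve the order in (6).

**Example 2 (The expected graph gives the wrong limit).** Take a cycle with weights $1/4$ and independent on/off channels with availability $p<1$ and $\tau>1$. Here $\mathcal P_0\succeq0$, so every term of the series in (3) is nonnegative when $g'=g$. The first term equals $\eta p\|g\|^2$ with $\eta=\rho(1-p)/2$. Thus $A\preceq(1-\eta)pI$ and $S_\star\succeq0$.

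Let $x$ be a unit eigenvector for the smallest positive Laplacian eigenvalue $\lambda$, and let $K=\lceil1/(p\lambda)\rceil$. By Jensen's inequality,

$$\langle x,S_\star^Kx\rangle-\langle x,(\mathbb ES_t)^Kx\rangle\ge(1-(1-\eta)p\lambda)^K-(1-p\lambda)^K.$$

As the cycle grows, $K\to\infty$ and the right side tends to $(e^\eta-1)/e>0$. Hence (6) is false with $\mathbb ES_t$ in place of $S_\star$.

## 4. Self-Averaging of Graph Convolutional Neural Networks

A GCNN with $L$ layers and $F$ features computes $\Phi(X;S)=X_L$ from $X_0=X\in\mathbb R^{n\times F}$ by

$$X_\ell=\sigma\Big(\sum_{k=0}^KS^kX_{\ell-1}H_{\ell k}\Big).$$

The nonlinearity $\sigma$ is pointwise and $C_\sigma$-Lipschitz, with $\sigma(0)=0$. Let $\tilde\Phi(X)$ be the output when each layer is run over $K$ consecutive lossy rounds.

**Theorem 2.** *In the setting of Theorem 1, suppose $\sum_k\|H_{\ell k}\|\le\beta$ for all $\ell$. Let $\varepsilon_\ell$ be the value of $\varepsilon$ at the sequence $(\|H_{\ell k}\|)_k$. Then*

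$$\mathbb E\|\tilde\Phi(X)-\Phi(X;S_\star)\|^2\le C\;C_\sigma^{2L}\beta^{2L-2}\Big(\sum_{\ell=1}^L\varepsilon_\ell\Big)^2\|X\|^2.$$

*Proof.* See Appendix D.

The bound separates three effects.

1. The constant $C$ depends only on the link statistics.
2. The factor $C_\sigma^{2L}\beta^{2L-2}$ is the gain of the architecture. It is at most one when $C_\sigma,\beta\le1$.
3. The sum of the $\varepsilon_\ell$ is small when the filters are long or spread over many taps. In that regime, a GCNN trained on $S_\star$ reproduces its training outputs on the lossy network.

Theorem 2 relies on long linear stretches between nonlinearities. We now turn to a network that is nonlinear in every round. Signals may have $F$ features, on which $B$ and $\Xi_t$ act separately.

**Definition 3 (Monotone message function).** A map $\varphi$ on edge signals is *$\mu$-monotone*, for $\mu\in(0,1]$, if it acts on each link by a function $\varphi_e:\mathbb R^F\to\mathbb R^F$ with $\varphi_e(0)=0$ and the following property. For all $y,y'$ there is a symmetric matrix $D$ with $\mu I\preceq D\preceq I$ and $\varphi_e(y)-\varphi_e(y')=D(y-y')$.

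An example is $\varphi_e(y)=W^\top\sigma(Wy)$, where $\sigma$ is a leaky ReLU and $W$ is an invertible matrix with $\|W\|\le1$. It gives the diffusive architecture of [17] with shared weights. Over lossy links, the network computes

$$x_t=x_{t-1}-B^\top\Xi_t\,\varphi(Bx_{t-1}),\qquad x_0=x.\tag{8}$$

**Theorem 3.** *Consider any graph, any BES$(\mathcal G,p,\tau,r)$ model, reversible or not, and any $\mu$-monotone $\varphi$. There is a deterministic, strongly monotone, 2-Lipschitz map $\mathcal A$ on edge signals such that the effective network*

$$u_t=u_{t-1}-B^\top\mathcal A(Bu_{t-1}),\qquad u_0=x,$$

*satisfies, for every input $x$ and every depth $L\ge1$,*

$$\mathbb E\|x_L-u_L\|^2\le C'L^{-\vartheta}\|x\|^2.$$

*The constants $C'$ and $\vartheta>0$ depend only on $p,\tau,r,\mu$.*

*Proof.* See Appendix E.

Every layer of (8) can be strongly random and strongly nonlinear. The output still becomes deterministic as the depth grows, uniformly over all graphs and inputs.

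## 5. Conclusions

Under heavy, bursty and correlated link losses, long diffusion filters and deep monotone message-passing networks compute nearly deterministic functions. For filters, the function is given by an effective shift operator, and the rate in the filter order is optimal and uniform over all graphs.

The results have limits. The powers of $\tau$ and $1/p$ in $C$ are large and have not been optimized. The exponent $\vartheta$ is small and is not claimed to be sharp. Link processes that have only a spectral gap, and losses that affect one direction of a link, remain open.

## Appendix A. Proof of Lemma 1

We first record two properties of the model. The transition operator of one source fixes constants, preserves mean-zero functions, and has norm at most $\rho$ on them. Taking tensor products gives $\|\mathcal P_0\|\le\rho$ on $L^2$.

Next, realize $\omega_t$ as a function of $\omega_{t-1}$ and an innovation $\zeta_t$, which is independent over rounds and over sources. Let $\mathcal F_t$ be the history through round $t$ of all processes under consideration. Drive two copies by the same innovations, one from a fixed state $\omega_0=\omega$ and one from $\omega_0'\sim\pi$. A link has the same state in both copies once all its sources have been refreshed. By round $t$ this has failed to happen with probability at most $r\rho^t$. Given the refresh times, $\omega_t'$ still has law $\pi$, so it is independent of them. Hence, for every edge-valued function $Z$ of the state,

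$$\mathbb E\|(\Xi_t-\Xi_t')Z(\omega_t')\|^2\le r\rho^t\|Z\|_{L^2}^2,\qquad \mathbb E[\Xi_t\mid\omega_0=\omega]\succeq p(1-r\rho^t)I.\tag{9}$$

**Existence and symmetry.** Equation (2) reads $\chi=\mathcal P_0(\mathsf S\chi-B^\top\Xi g)$. Since $\|\mathcal P_0\mathsf S\|\le\rho<1$, the solution is unique, and its Neumann series gives (3). By reversibility, each operator $(\mathcal P_0\mathsf S)^k\mathcal P_0$ is self-adjoint, so $A$ is symmetric.

These operators begin and end with $\mathcal P_0$, so both vectors in the series may be centered. The variance of $B^\top\Xi g$ is at most $(1-p)\|g\|^2$. Therefore

$$\|I-A\|\le(1-p)\Big(1+\sum_{k\ge0}\rho^{k+1}\Big)=\tau(1-p).$$

**Energy bound.** Put $Z=g+B\chi$, $a=Ag$ and $\hat\chi=\chi-B^\top(f-a)$. Using $\mathbb E\chi=0$ and $\langle Z,f\rangle=\|f\|^2$, we get

$$\|\hat\chi\|_{L^2}^2\le\|\chi\|_{L^2}^2+2\langle g,a\rangle-\|f\|_{L^2}^2-\|a\|^2.$$

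Since $\chi=\mathcal P_0\hat\chi$, we also have $\|\hat\chi\|_{L^2}^2-\|\chi\|_{L^2}^2\ge\tau^{-1}\|\chi\|_{L^2}^2$. Thus

$$\|f\|_{L^2}^2+\tau^{-1}\|\chi\|_{L^2}^2\le\|g\|^2-\|g-a\|^2.\tag{10}$$

Now $\sqrt p\,\|g\|\le\|\Xi g\|_{L^2}\le\|f\|_{L^2}+\|\chi\|_{L^2}$. By Cauchy–Schwarz, the left side of (10) is at least $\kappa\|g\|^2$, which completes (4). Inequality (10) also gives $\|Z\|_{L^2}\le2\sqrt\tau\|g\|$.

**Bound in every state.** In the coupling above, let $\delta_t=\chi(\omega_t)-\chi(\omega_t')$. Subtracting (2) for the two copies gives

$$\delta_{t-1}=\mathbb E\big[S_t\delta_t-B^\top(\Xi_t-\Xi_t')Z(\omega_t')\mid\mathcal F_{t-1}\big].$$

By (9), $\|\delta_{t-1}\|_{L^2}\le\|\delta_t\|_{L^2}+\sqrt r\rho^{t/2}\|Z\|_{L^2}$. The copies eventually coincide, so $\delta_t\to0$ in $L^2$. Since $1-\sqrt\rho\ge1/(2\tau)$, summation gives $\|\delta_t\|_{L^2}\le2\tau\sqrt r\rho^{t/2}\|Z\|_{L^2}$.

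We have $f(\omega_t)-f(\omega_t')=\Xi_tB\delta_t+(\Xi_t-\Xi_t')Z(\omega_t')$. Taking expectations,

$$\|\mathcal P^tf(\omega)-a\|\le3\tau\sqrt r\rho^{t/2}\|Z\|_{L^2}.$$

Iterating (2) gives $\chi=-B^\top\sum_{t\ge1}(\mathcal P^tf-a)$. Define $\Gamma(\omega)^\top g=-\sum_{t\ge1}(\mathcal P^tf(\omega)-a)$. This is linear in $g$ and has norm at most $12\sqrt r\,\tau^{5/2}\|g\|$. ∎

## Appendix B. Proof of Theorem 1

Let $m=\lceil\tau\ln(2r)\rceil$ and $\Lambda=2m^2/p$.

**Lemma 2.** *In any BES model, every adapted sequence of edge signals satisfies, for $N\le\infty$,*

$$\sum_{0\le t<N}\mathbb E\|Z_t\|^2\le\Lambda\sum_{1\le t<N+m}\mathbb E\big[\|\Xi_tZ_{t-1}\|^2+\|Z_t-Z_{t-1}\|^2\big].$$

*The same holds from any starting round.*

*Proof.* By (9), $\mathbb E[\Xi_{t+m}\mid\mathcal F_t]\succeq(p/2)I$. Hence

$$\frac p2\,\mathbb E\|Z_t\|^2\le\mathbb E\|\Xi_{t+m}Z_t\|^2\le m\,\mathbb E\Big[\|\Xi_{t+m}Z_{t+m-1}\|^2+\sum_{j=1}^{m-1}\|Z_{t+j}-Z_{t+j-1}\|^2\Big].$$

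In the sum over $t$, each term appears at most $m$ times. ∎

Write $x_t=U_tx$, $u_t=S_\star^tx$ and $e_t=x_t-u_t$. Since $\|Bx_t-Bx_{t-1}\|\le\|\Xi_tBx_{t-1}\|$, Lemma 2 and (1) give

$$\sum_{t\ge0}\mathbb E\|Bx_t\|^2\le2\Lambda\|x\|^2.\tag{11}$$

**Corrected error.** Let $M=B^\top AB$, $\Gamma_t=\Gamma(\omega_t)$ and $\Psi_t=I+B^\top\Gamma_tB$. For $g=Bv$ we have $\Psi_t^\top v=v+\chi(\omega_t)$, and (2) becomes

$$\mathbb E[S_t\Psi_t^\top v\mid\mathcal F_{t-1}]=\Psi_{t-1}^\top v-Mv.$$

This holds for all $v$. Transposing gives $\mathbb E[\Psi_tS_t\mid\mathcal F_{t-1}]=\Psi_{t-1}-M$. Therefore $y_t=\Psi_tx_t-u_t$ satisfies

$$\mathbb E[y_t\mid\mathcal F_{t-1}]=y_{t-1}-Me_{t-1},\qquad\|y_t-e_t\|\le\gamma\|Bx_t\|.\tag{12}$$

**Proof of (5).** By (4), $\frac\kappa2B^\top B\preceq M\preceq(2-\frac\kappa2)B^\top B$. Both $e_t$ and $y_t$ lie in the range of $B^\top$, which is also the range of $M$. On this space define $|z|_*^2=z^\top M^+z$, where $M^+$ is the pseudoinverse. Then $|B^\top g|_*^2\le\frac2\kappa\|g\|^2$ for all $g$.

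For the conditional mean in (12),

$$\begin{aligned}|y_t-Me_t|_*^2&=|y_t|_*^2-2\langle y_t,e_t\rangle+\langle e_t,Me_t\rangle\\&\le|y_t|_*^2-\frac\kappa4\|e_t\|^2+\frac{4\gamma^2}\kappa\|Bx_t\|^2.\end{aligned}$$

Up to an $\mathcal F_t$-measurable vector, $y_{t+1}$ equals $B^\top(\Gamma_{t+1}Bx_{t+1}-\Xi_{t+1}Bx_t)$. Since $\|Bx_{t+1}\|\le2\|Bx_t\|$, its conditional variance in $|\cdot|_*$ is at most $18\gamma^2\kappa^{-1}\|Bx_t\|^2$. Together,

$$\mathbb E|y_{t+1}|_*^2\le\mathbb E|y_t|_*^2-\frac\kappa4\mathbb E\|e_t\|^2+\frac{22\gamma^2}\kappa\mathbb E\|Bx_t\|^2.$$

Sum over $t$, using (11) and $|y_0|_*^2\le2\gamma^2\kappa^{-1}\|x\|^2$. This proves (5) with the constant $C_0=180\gamma^2\Lambda/\kappa^2$.

**Proof of (6).** The seminorms $\nu_k(v)=\|(U_k-S_\star^k)v\|_{L^2}$ satisfy $\sum_k\nu_k(v)^2\le C_0\|v\|^2$. For $s\le K$,

$$U_K-S_\star^K=S_K\cdots S_{s+1}(U_s-S_\star^s)+(S_K\cdots S_{s+1}-S_\star^{K-s})S_\star^s.$$

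By stationarity, $\nu_K(x)\le\nu_s(x)+\nu_{K-s}(u_s)$. Let $s_0=\lceil K/2\rceil$. For $s_0\le s\le K$ it follows that

$$\nu_K(x)\le\nu_s(x)+\nu_{K-s}(u_{s_0})+\sum_{j=s_0}^{K-1}\nu_{K-s}(u_{j+1}-u_j).$$

The spectrum of $S_\star$ lies in $[-1+\kappa/2,1]$, so $\|u_{j+1}-u_j\|\le4\|x\|/(\kappa(j+1))$. Take the $\ell^2$ norm over these values of $s$, of which there are at least $K/2$. Minkowski's inequality gives

$$\sqrt{K/2}\;\nu_K(x)\le\sqrt{C_0}\,(2+4/\kappa)\|x\|.$$

This proves (6) with the constant $72C_0/\kappa^2\le c\,r^2\tau^{11}p^{-5}$.

**Proof of (7).** The error has $L^2$ norm at most $\sum_{k\ge1}|h_k|\nu_k(x)$. Apply either Cauchy–Schwarz with (5), or (6) term by term. ∎

## Appendix C. Proof of Corollary 1

Let $\delta=\|I-A\|<1$. Then $\|S_\star v\|^2\le\|v\|^2-(1-\delta^2)\|Bv\|^2$, so $\sum_t\|BS_\star^tx\|^2\le\|x\|^2/(1-\delta^2)$. Likewise $\sum_t\|BS^ty\|^2\le\|y\|^2$. Apply Cauchy–Schwarz to

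$$\langle y,(S_\star^k-S^k)x\rangle=\sum_{t<k}\big\langle BS^{k-1-t}y,(I-A)BS_\star^tx\big\rangle.$$

This gives $\|S_\star^k-S^k\|\le\min\{\delta/\sqrt{1-\delta^2},2\}\le3\delta$. The claim follows from (4) and (7). ∎

## Appendix D. Proof of Theorem 2

Let $X_\ell$ be the features on $S_\star$ and $\tilde X_\ell$ the lossy features. The former are deterministic, with $\|X_\ell\|\le(C_\sigma\beta)^\ell\|X\|$. Each lossy layer is $C_\sigma\beta$-Lipschitz for every realization of the links. Apply (5) and (6) to the columns of $X_{\ell-1}$, using stationarity. This gives

$$\|\tilde X_\ell-X_\ell\|_{L^2}\le C_\sigma\beta\|\tilde X_{\ell-1}-X_{\ell-1}\|_{L^2}+C_\sigma\sqrt C\,\varepsilon_\ell\|X_{\ell-1}\|.$$

Iterating over $\ell$ proves the theorem. ∎

## Appendix E. Proof of Theorem 3

Here $\lesssim$ hides constants that depend only on $p,\tau,r,\mu$. By Definition 3, each layer of (8) is 1-Lipschitz for every state of the links. Differences of solutions satisfy linear recursions of the form

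$$z_t=z_{t-1}-B^\top\mathcal Q\big(\Xi_tD_tBz_{t-1}+q_t\big).\tag{13}$$

The matrices $D_t$ are adapted, symmetric and block diagonal over the links, with $\mu I\preceq D_t\preceq I$. The forcing $q_t$ is adapted and vanishes for large $t$. The operator $\mathcal Q$ is either the identity or the centering $Y\mapsto Y-\mathbb EY$. In the centered case we require $\mathbb Ez_0=0$. A recursion given on a finite interval is continued with $D_t=I$ and $q_t=0$.

**Lemma 3.** *The following statements hold from any starting round.*

*(a) We have*

$$\sup_t\mathbb E\|z_t\|^2+\sum_t\mathbb E\|Bz_t\|^2\lesssim\mathbb E\|z_0\|^2+\sum_t\mathbb E\|q_t\|^2.$$

*If $q=0$, then $\mathbb E\|z_t\|^2$ is nonincreasing.*

*(b) There is $\theta\in(0,1/2]$, depending only on $p,\tau,r,\mu$, with the following property. If $\mathcal Q$ is the identity, $q=0$ and $z_0=B^\top y$, then*

$$\mathbb E\|z_t\|^2\lesssim(t+1)^{-\theta}\,\mathbb E\|y\|^2.$$

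*Proof.* (a) Put $j_t=\Xi_tD_tBz_{t-1}$, $d_t=\mathbb E\langle j_t,Bz_{t-1}\rangle$ and $b_t=\|Bz_t\|_{L^2}$. Then $d_t\ge\mathbb E\|j_t\|^2$ and $d_t\ge\mu\,\mathbb E\|\Xi_tBz_{t-1}\|^2$. Since $\mathcal Q$ is a contraction in $L^2$ that fixes $z_{t-1}$,

$$\mathbb E\|z_t\|^2\le\mathbb E\|z_{t-1}\|^2-d_t+4b_{t-1}\|q_t\|_{L^2}+\|q_t\|_{L^2}^2.$$

In particular $\sum_td_t<\infty$. Lemma 2 gives $\sum_tb_t^2\lesssim\sum_t(d_t+\|q_t\|_{L^2}^2)$. Sum the display and absorb the cross term by Young's inequality.

(b) Since $z_t=B^\top(y-\sum_{i\le t}j_i)$, we have

$$\mathbb E\|z_t\|^2\le b_t\Big(\|y\|_{L^2}+\sum_{i<t}b_i\Big).\tag{14}$$

Part (a) gives $\sum_{i\ge t}b_i^2\le C_1\mathbb E\|z_t\|^2$ with $C_1\lesssim1$. Define

$$W=\sum_{t\ge0}(t+1)^\theta b_t^2,\qquad V=\sum_{t\ge1}t^{\theta-1}\mathbb E\|z_t\|^2.$$

Both are finite. Indeed, $z_t$ lies in the range of $B^\top$, so $\mathbb E\|z_t\|^2$ is at most a graph-dependent multiple of $b_t^2$. The tails of $\sum b_t^2$ therefore decay geometrically.

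From $(t+1)^\theta\le1+\theta\sum_{i=1}^ti^{\theta-1}$ we get $W\le C_1(\|y\|_{L^2}^2+\theta V)$. In the other direction, insert (14) into $V$. In the variables $(t+1)^{\theta/2}b_t$, the resulting double sum has kernel at most $t^{-3/4}(i+1)^{-1/4}$ on $i<t$. This kernel is bounded on $\ell^2$ by Schur's test with weights $(t+1)^{-1/2}$. Using Cauchy–Schwarz on the remaining term, we obtain $V\le c_1(\|y\|_{L^2}^2+W)$ with $c_1$ absolute.

Choose $\theta=\min\{1/2,1/(2c_1C_1)\}$. Then $V\lesssim\|y\|_{L^2}^2$, and monotonicity gives $t^\theta\mathbb E\|z_t\|^2\le V$. ∎

For a deterministic edge signal $g$, define a nonlinear corrector by $\psi_0=0$ and

$$Z_t=g+B\psi_t,\quad f_t=\Xi_t\varphi(Z_{t-1}),\quad a_t=\mathbb Ef_t,\quad\psi_t=\psi_{t-1}-B^\top(f_t-a_t).$$

**Lemma 4.** *The limit $\mathcal A(g)=\lim_N\frac1N\sum_{t\le N}a_t$ exists, $\mathcal A(0)=0$, and*

$$\mathbb E\|\psi_N\|^2+\sum_{t\le N}\|a_t-\mathcal A(g)\|^2\lesssim N^{1-\theta}\|g\|^2.\tag{15}$$

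*If $\Delta$ denotes the difference between two choices of $g$, then with $\kappa'=\mu/(2\Lambda)$,*

$$2\langle\Delta g,\Delta\mathcal A\rangle-\|\Delta\mathcal A\|^2\ge\kappa'\|\Delta g\|^2.\tag{16}$$

*Proof.* Write $\varphi(Z_{t-1})=D_tZ_{t-1}$. Lemma 3(a), with $q_t=\Xi_tD_tg$ for $t\le N$, gives

$$\sum_{t<N}\mathbb E\|Z_t\|^2\lesssim N\|g\|^2.\tag{17}$$

**Resampling one round.** With the vectors $a_t$ held fixed, $\psi_N$ is a mean-zero function of the independent variables $\omega_1,\zeta_2,\dots,\zeta_N$. The Efron–Stein inequality [18, Thm. 3.1], applied to each coordinate, bounds its variance by half the sum of the mean square changes caused by resampling one variable.

Resample the $i$th variable and mark the resulting process with a prime. The difference $\psi'-\psi$ solves the uncentered recursion (13), with links $\Xi'_t$ and forcing $q_t=(\Xi_t'-\Xi_t)\varphi(Z_{t-1})$. The forcing vanishes for $t<i$.

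Fix $t\ge i$. Let $\|\cdot\|_\alpha$ be the norm over the links that depend on source $\alpha$. Let $\Omega_\alpha$ be the event that $\alpha$ is not refreshed in rounds $i+1,\dots,t$, which has probability $\rho^{t-i}$. Then

$$\|q_t\|^2\le\sum_\alpha1_{\Omega_\alpha}\|Z_{t-1}\|_\alpha^2.$$

Let $\psi^\alpha$ and $Z^\alpha$ be the processes in which the links that depend on $\alpha$ are switched off from round $i$ on, with the same vectors $a_t$. They are independent of $\Omega_\alpha$. Since every layer is 1-Lipschitz, for $j\ge i$,

$$\|\psi_j-\psi_j^\alpha\|\le\|\psi_{j-1}-\psi_{j-1}^\alpha\|+\min\{\|Z_{j-1}\|_\alpha,\|Z_{j-1}^\alpha\|_\alpha\}.$$

Using each entry of the minimum in turn,

$$\|Z_{t-1}\|_\alpha\le\sum_{j=i-1}^{t-1}\|Z_j^\alpha\|_\alpha\le(t-i+1)\sum_{j=i-1}^{t-1}\|Z_j\|_\alpha.$$

The middle expression is independent of $\Omega_\alpha$, and each link has at most $r$ sources. Hence

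$$\mathbb E\|q_t\|^2\le r\rho^{t-i}(t-i+1)^3\sum_{j=i-1}^{t-1}\mathbb E\|Z_j\|^2.$$

Superposition in (13), Lemma 3(b) and Cauchy–Schwarz give

$$\mathbb E\|\psi_N'-\psi_N\|^2\lesssim\sum_{t=i}^N(t-i+1)^2(N-t+1)^{-\theta}\,\mathbb E\|q_t\|^2.$$

For $i-1\le j<t$ we have $N-j\le(N-t+1)(t-i+1)$. Sum over $i$ and use $\sum_k(k+1)^7\rho^k\lesssim1$. This yields

$$\mathbb E\|\psi_N\|^2\lesssim\sum_{j<N}(N-j)^{-\theta}\,\mathbb E\|Z_j\|^2.$$

With (17), we obtain $\sum_{t\le N}\mathbb E\|\psi_t\|^2\lesssim N^{2-\theta}\|g\|^2$.

**Restarting.** Start a second corrector for $g$ from zero at round $s$. By stationarity, its law is that of $\psi$ delayed by $s$ rounds. The difference of the two correctors solves the centered recursion (13) with $q=0$ and initial value $\psi_s$. Lemma 3(a) gives

$$\|\psi_N\|_{L^2}\le\|\psi_s\|_{L^2}+\|\psi_{N-s}\|_{L^2},\qquad\sum_{t\ge1}\|a_{t+s}-a_t\|^2\lesssim\mathbb E\|\psi_s\|^2.$$

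Averaging the first inequality over $s\le N$ gives $\mathbb E\|\psi_N\|^2\lesssim N^{1-\theta}\|g\|^2$. The second then gives

$$\sum_{t,t'\le2N}\|a_t-a_{t'}\|^2\lesssim N^{2-\theta}\|g\|^2.$$

Let $\bar a_N=\frac1N\sum_{t\le N}a_t$. By Jensen's inequality, $\sum_{t\le N}\|a_t-\bar a_N\|^2\lesssim N^{1-\theta}\|g\|^2$, and $\|\bar a_{N'}-\bar a_N\|\lesssim N^{-\theta/2}\|g\|$ for $N\le N'\le2N$. Summing over dyadic scales proves that the limit exists and gives (15). For $g=0$ all the processes vanish.

**Monotonicity.** For two choices of $g$, we have $\Delta f_t=\Xi_tD_t\Delta Z_{t-1}$. Put $d_t=\mathbb E\langle\Delta f_t,\Delta Z_{t-1}\rangle$. Expanding the square gives

$$\mathbb E\|\Delta\psi_t\|^2\le\mathbb E\|\Delta\psi_{t-1}\|^2-d_t+2\langle\Delta g,\Delta a_t\rangle-\|\Delta a_t\|^2.$$

Since $\mathbb E\Delta Z_t=\Delta g$, Lemma 2 gives $\sum_{t<N+m}d_t\ge\kappa'N\|\Delta g\|^2$. Average the display over $t<N+m$, apply Jensen's inequality to the last term, and let $N\to\infty$. This proves (16). ∎

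Inequality (16) shows that $\mathcal A$ is strongly monotone and 2-Lipschitz. It remains to compare the two networks.

**Regularity of the effective network.** By (16), one effective layer decreases the squared distance between two signals $v,v'$ by at least $\kappa'\|B(v-v')\|^2$. Put $v_t=u_{t+1}-u_t$. Then

$$\sum_t\|Bu_t\|^2\lesssim\|x\|^2,\qquad\kappa'\sum_{t\ge s}\|Bv_t\|^2\le\|v_s\|^2\le2\|Bu_s\|\|Bv_s\|.$$

On a finite graph $Bu_t$ tends to zero geometrically, so $Y=\sum_t(t+1)^2\|Bv_t\|^2$ is finite. Multiplying the second inequality by $s+1$ and summing gives $Y\lesssim\|x\|\sqrt Y$. Hence

$$\sum_t(t+1)^2\|Bv_t\|^2\lesssim\|x\|^2,\qquad\|Bu_s\|\le\sum_{t\ge s}\|Bv_t\|\lesssim s^{-1/2}\|x\|.\tag{18}$$

**One block of rounds.** Let $\mathcal U_{t,s}$ be the random map (8) from round $s$ to round $t$. Start the corrector $\psi$ for $g=Bu_s$ at round $s$. Then $z_t=\mathcal U_{t,s}(u_s)-u_t-\psi_t$ solves the uncentered recursion (13), with $z_s=0$ and

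$$q_t=\Xi_tD_t(Bu_{t-1}-g)+a_{t-s}-\mathcal A(Bu_{t-1}).$$

Thus $\|q_t\|\le3\|Bu_{t-1}-g\|+\|a_{t-s}-\mathcal A(g)\|$. For $t-s\le N$, Lemma 3(a) and (15) give

$$\mathbb E\|\mathcal U_{t,s}(u_s)-u_t\|^2\lesssim N^{1-\theta}\|Bu_s\|^2+N^2\sum_{j=s}^{t-1}\|Bv_j\|^2.\tag{19}$$

**Joining the blocks.** The maps $\mathcal U_{t,s}$ are 1-Lipschitz, so the $L^2$ error over consecutive blocks is at most the sum of their errors. For $1\le s\le t\le2s$, split $[s,t]$ into at most $2s/N$ blocks of length at most $N=\lceil s^{1-\theta/2}\rceil$. By (18), (19) and Cauchy–Schwarz,

$$\|\mathcal U_{t,s}(u_s)-u_t\|_{L^2}\lesssim\Big(\sqrt{s/N}\,N^{-\theta/2}+\sqrt{N/s}\Big)\|x\|\lesssim s^{-\theta/8}\|x\|.$$

Summing over dyadic intervals extends the last bound to all $t\ge s$.

**The first rounds.** Both networks are nonexpansive and fix zero, so $x_s-u_s=B^\top y$ with $\|y\|\le3s\|x\|$. Lemma 3(b) gives

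$$\|x_L-\mathcal U_{L,s}(u_s)\|_{L^2}\lesssim s\,(L-s+1)^{-\theta/2}\|x\|.$$

Take $s=\lceil L^{\theta/4}\rceil$. The last two displays give $\|x_L-u_L\|_{L^2}\lesssim L^{-\theta^2/32}\|x\|$, which proves the theorem with $\vartheta=\theta^2/16$. ∎
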